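# The Optimal Additive Error for Price Optimization with Linear Demand under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately prices can be optimized when some products are substitutes and others are complements. Ito and Fujimaki showed that one minimum cut finds prices whose loss in profit is at most half the total weight of the complementary effects. We determine how far this guarantee can be improved for linear demand models, which include all additive models with two price candidates. We give an explicit function $E$ with the following property. If the cross effects have total weight $W$ and a share $w>0$ of that weight is complementary, a randomized polynomial-time algorithm has expected loss at most $(E(w)+\varepsilon)W$. Under the Unique Games Conjecture, achieving loss $(E(w)-\varepsilon)W$ is NP-hard. For small $w$ we have $E(w)=w/2-(\kappa+o(1))w^2$ with $\kappa\approx0.970$, whereas the minimum cut guarantee is $w/2$. Beyond a critical share of about $0.207$, the function is constant, with value about $0.0569$.

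## 1 Introduction

Price optimization selects a price for each of many products so as to maximize the profit predicted by a demand model. Its difficulty depends on the signs of the cross effects. Ito and Fujimaki [7] proved that, for additive demand models, profit is supermodular when all products are substitutes, and that a minimum cut then finds optimal prices. Estimated models need not have this property. In their supermarket data, about 38% of the pairs were complementary.

For such models they proposed a submodular relaxation and proved that it loses at most $W_+/2$, where $W_+$ is the total weight of the complementary effects [7, Proposition 3]. This bound does not depend on base demands or own-price effects, which may be arbitrarily large. It also makes no use of the total weight $W_-$ of the substitution effects.

This paper determines the best polynomial-time guarantee in terms of $W_+$ and $W_-$ for linear demand, the model used in all experiments of [7]. There are two contributions.

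First, we give a rounding method for a semidefinite relaxation. It uses a common random threshold for all variables, except inside a central window, where it switches to correlated Gaussian thresholds. A window of width zero gives the bound $W_+/2$. The best width gives a strictly smaller bound whenever $W_+>0$.

Second, we prove that this method is optimal at every rational ratio of $W_-$ to $W_+$, assuming the Unique Games Conjecture (UGC). The two bounds match exactly. Their proofs need a few tabulated values of the normal distribution and no computer search.

## 2 Literature review

Semidefinite relaxation was applied to price optimization in [8]. For Max-Cut, the algorithm of Goemans and Williamson [6] is optimal under the UGC [9, 10], and O'Donnell and Wu [13] found the whole approximation curve. A recent preprint [14] proves hardness beyond the Goemans–Williamson ratio without the conjecture; we do not use it. These results concern couplings of one sign and allow no free linear terms. Raghavendra [17] showed that a semidefinite relaxation is optimal under the UGC for every constraint satisfaction problem, but that theorem supplies no formula for the threshold.

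The closest work concerns the two ends of our curve. As $w\to0$, the optimality of the leading constant $1/2$ is a counterpart of the vertex cover hardness of Khot and Regev [11]. At $w=1$, our method is the marginal-preserving rounding of Raghavendra and Tan [18], and our reduction uses the test distribution of Austrin, Khot and Safra [1]. Austrin and Stanković [2] matched these two for cardinality-constrained Max-Cut, so that endpoint is an additive analogue of their result. Finding the worst case of such roundings has often required numerical or computer-assisted arguments [2, 3, 18].

The new ingredients here are the windowed rounding, the analytic determination of its worst case, and the matching bound for mixed signs. The joint law of our thresholds is known in statistics as an ordinal sum of copulas [12]. Our reduction follows the framework of [10] and uses a theorem of Dinur, Mossel and Regev [4].

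## 3 Price optimization and the share of complementary effects

There are $M$ products. Product $i$ has cost $c_i$, price candidates $P_{i1}<\dots<P_{iK}$, and price range $\Delta_i=P_{iK}-P_{i1}$. Demand and gross profit are
$$q_i(\mathbf p)=\alpha_i+\sum_j\beta_{ij}p_j,\qquad \ell(\mathbf p)=\sum_i(p_i-c_i)q_i(\mathbf p). \tag{1}$$
All data are rational, and the coefficients may have either sign. When $K=2$, every additive model of [7] has this form, since every function on two points is affine.

**Definition 1.** The *complementary weight* and the *substitution weight* are
$$W_+=\sum_{i\ne j}\max\{-\beta_{ij},0\}\Delta_i\Delta_j,\qquad W_-=\sum_{i\ne j}\max\{\beta_{ij},0\}\Delta_i\Delta_j .$$
We write $W=W_++W_-$, assume $W>0$, and call $w=W_+/W$ the *complementary share*.

In the notation of [7], $W_+=\mathbf 1^\top A^+\mathbf 1$. The guarantee proved there is therefore $(w/2)W$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For standard jointly Gaussian $Z,Z'$ with correlation $-\cos\theta$, put
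$$G_\theta(\mu,\mu')=\Pr[\Phi(Z)\le\mu,\ \Phi(Z')\le\mu'].$$
Let $\theta(s)=2\arctan\sqrt s$, so that $\cos\theta(s)=(1-s)/(1+s)$. Define $B(0)=0$ and
$$B(\nu)=\max_{0\le s\le\nu}\ \nu\,G_{\theta(s)}\!\left(\frac{1-s/\nu}{2},\frac{1-s/\nu}{2}\right)\quad(0<\nu\le1), \tag{2}$$
$$E(w)=\min_{0\le\nu\le1}\left\{\frac{1-\nu}{2}\,w+B(\nu)\right\}. \tag{3}$$

Our main results are the following two theorems.

**Theorem 2.** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm that, given a linear model (1), returns feasible prices $\hat{\mathbf p}$ with*
$$\mathbb E\,\ell(\hat{\mathbf p})\ge\max\ell-(E(w)+\varepsilon)W .$$

**Theorem 3.** *Assume the UGC. Fix a rational $w\in(0,1]$, a number $0<\varepsilon<E(w)$, and a common set of $K\ge2$ price candidates. Given a linear model with complementary share $w$ and a number $L$, it is NP-hard to distinguish $\max\ell\ge L$ from $\max\ell<L-(E(w)-\varepsilon)W$.*

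Thus, under the UGC, $E(w)$ in Theorem 2 cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The curve has the following shape.

**Proposition 4.** *We have $E(w)<w/2$ for all $w\in(0,1]$. There is $w_1<0.226$ such that $E(w)=B(1)$ for $w\ge w_1$. As $w\to0$,*
$$E(w)=\frac w2-(\kappa+o(1))w^2,\qquad \kappa=\frac{\pi}{16z_*\phi(z_*)},$$
*where $z_*$ is the positive root of $2z\Phi(-z)=\phi(z)$.*

Numerically, $z_*\approx0.612$, $\kappa\approx0.970$, $w_1\approx0.207$ and $B(1)\approx0.0569$. These approximations and Table 1 are for illustration only.

Table 1: Guaranteed loss divided by $W_+$.

| $w$ | $\to0$ | 0.1 | 0.207 | 0.5 | 1 |
|---|---|---|---|---|---|
| bound of [7] | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| $E(w)/w$ | 0.5 | 0.40 | 0.27 | 0.11 | 0.057 |

Sections 4 and 5 derive the theorems from propositions that are proved in the appendix.

## 4 Windowed rounding for profit maximization

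### 4.1 Unconstrained binary formulation

Consider minimizing
$$Q(\mathbf x)=\sum_{u\ne v}a_{uv}x_ux_v+\sum_ub_ux_u+b_0,\qquad \mathbf x\in\{0,1\}^n. \tag{4}$$
The weights $W_+$ and $W_-$ of $Q$ are the sums of $|a_{uv}|$ over positive and negative coefficients, respectively. The formulation in [7] also has ordering constraints. For linear demand they can be removed.

**Proposition 5.** *From a linear model one can construct in polynomial time a function (4) with the same weights and $\min Q=-\max\ell$. Any $\mathbf x$ can be efficiently converted to random feasible prices with expected profit at least $-Q(\mathbf x)$. Conversely, for any price candidates, minimizing (4) is equivalent, up to a known additive constant, to maximizing the profit of a linear model with the same weights.*

### 4.2 Relaxation and rounding

Replace $x_u$ by $\xi_u$ and $x_ux_v$ by $X_{uv}$ in (4), and minimize subject to
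$$X-\xi\xi^\top\succeq0,\qquad X_{uu}=\xi_u,\qquad \max\{0,\xi_u+\xi_v-1\}\le X_{uv}\le\min\{\xi_u,\xi_v\}. \tag{5}$$
This semidefinite program has value at most $\min Q$. Write $\sigma_u=\sqrt{\xi_u(1-\xi_u)}$.

---
**Algorithm 1** Windowed rounding

**Input:** A solution $(\xi,X)$ of (5) and a width $\nu\in[0,1]$.
**Output:** A vector $\mathbf x\in\{0,1\}^n$.

1. Draw standard jointly Gaussian variables $g_u$ with correlations $(X_{uv}-\xi_u\xi_v)/(\sigma_u\sigma_v)$. If $\sigma_u=0$, draw $g_u$ independently.
2. With probability $\nu$, set $U_u=\frac{1-\nu}{2}+\nu\Phi(g_u)$ for all $u$.
3. Otherwise draw one $U$ uniformly from $[0,1]\setminus[\frac{1-\nu}2,\frac{1+\nu}2]$, and set $U_u=U$ for all $u$.
4. Set $x_u=1$ if and only if $U_u\le\xi_u$.
---

Every $U_u$ is uniform on $[0,1]$. Hence $\mathbb E x_u=\xi_u$, and the linear terms cause no expected loss, however large they are.

### 4.3 Performance guarantee

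Let $\nu>0$. In the Gaussian branch, $x_u=1$ with probability $F(\xi_u)$, where $F(\xi)$ is $\frac12+(\xi-\frac12)/\nu$ clipped to $[0,1]$. The following inequality is the main step of the analysis.

**Proposition 6.** *Let $0\le\xi\le\xi'\le1$ and $\theta\in[0,\pi]$. Put $\sigma=\sqrt{\xi(1-\xi)}$ and $\sigma'=\sqrt{\xi'(1-\xi')}$. If $\delta:=\xi(1-\xi')-\sigma\sigma'\cos\theta$ is non-negative, then*
$$D:=\nu\,G_\theta(F(\xi),1-F(\xi'))-\delta\le B(\nu).$$

It controls the error on both kinds of pairs.

**Proposition 7.** *For all $\nu\in[0,1]$ and $u\ne v$, Algorithm 1 satisfies*
$$-B(\nu)\le\mathbb E[x_ux_v]-X_{uv}\le\frac{1-\nu}2+B(\nu).$$

Summing over pairs gives
$$\mathbb E\,Q(\mathbf x)\le\min Q+\frac{1-\nu}{2}W_++B(\nu)W .$$
Run the algorithm for all multiples $\nu$ of $\varepsilon$ in $[0,1]$, and keep the best output. By (2), $B$ is non-decreasing, so rounding the optimal width down costs at most $\varepsilon W/2$. Solving (5) and sampling to polynomially many bits costs at most another $\varepsilon W/2$. Together with Proposition 5, this proves Theorem 2.

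## 5 A matching lower bound

### 5.1 A two-variable problem

The hard instances have two groups of products. Products in the same group are complements, and products in different groups are substitutes. After the variables of the second group are negated, every coupling penalizes two variables for being 1 together. An assignment that reveals nothing about a hidden solution, and has densities $\mu,\mu'$ in the two groups, will cost at least approximately
$$\Psi(\mu,\mu')=\frac w2\big[G_\theta(\mu,\mu)+G_\theta(\mu',\mu')\big]+(1-w)G_\theta(\mu,\mu')+\lambda(1-\mu-\mu'), \tag{6}$$
where $\theta=\theta(s)$. The hidden solution has densities $(1-s)/2$ and avoids almost all penalties, so it costs about $\lambda s$.

**Proposition 8.** *For every $w\in(0,1]$ there are $s\in(0,1)$ and $\lambda\in(0,\frac12)$ such that $\min_{[0,1]^2}\Psi-\lambda s\ge E(w)$.*

For $w\le w_1$, the minimum is attained at one diagonal point and at the corners $(0,1)$ and $(1,0)$. These correspond to the two branches of Algorithm 1.

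### 5.2 Reduction from unique games

A unique game consists of a distribution on the edges $(u,v)$ of a bipartite graph and a permutation $\pi_{uv}$ of $\{1,\dots,R\}$ for each edge. A labeling satisfies an edge if $\pi_{uv}$ maps the label of $v$ to that of $u$. The value of the game is the largest probability of satisfied edges. The UGC [9] states that for every $\eta>0$ there is $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

**Proposition 9.** *Assume the UGC. Fix rational $w\in(0,1]$, $s\in(0,1)$ and $\lambda\in(0,\frac12)$, and let $0<2\varepsilon<\min\Psi-\lambda s$. For functions (4) with $W_+=w$ and $W_-=1-w$, it is NP-hard to distinguish $\min Q\le\lambda s+\varepsilon$ from $\min Q\ge\min\Psi-\varepsilon$.*

The quantity $\min\Psi-\lambda s$ is continuous in $(s,\lambda)$, so the parameters of Proposition 8 can be made rational at an arbitrarily small loss. Propositions 9 and 5 then give Theorem 3.

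With two positive price candidates $P_1,P_2$, the theorem also holds for positive demands with dominant, negative own-price effects. The constructed models have zero costs, so adding $T(P_1+P_2-p_i)$ to $q_i$ changes the profit only by the constant $TP_1P_2$. It suffices to take $T$ large.

## 6 Conclusion

We have determined, under the UGC, the best additive guarantee for price optimization with linear demand in terms of the complementary and substitution weights. The network flow bound is optimal to first order as the complementary share tends to zero, and it can be improved at every positive share. The improvement uses semidefinite programming, so we do not claim the scalability of a flow algorithm. For non-linear additive models with $K\ge3$, the lower bound still applies, but we have not proved a matching upper bound.

## References

[1] P. Austrin, S. Khot, and M. Safra. Inapproximability of vertex cover and independent set in bounded degree graphs. *Theory of Computing*, 2011.

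[2] P. Austrin and A. Stanković. Global cardinality constraints make approximating some Max-2-CSPs harder. *APPROX*, 2019.

[3] J. Brakensiek, N. Huang, and U. Zwick. Tight approximability of MAX 2-SAT and relatives, under UGC. *SODA*, 2024.

[4] I. Dinur, E. Mossel, and O. Regev. Conditional hardness for approximate coloring. *SIAM Journal on Computing*, 2009.

[5] H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM*, 1941.

[6] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 1995.

[7] S. Ito and R. Fujimaki. Large-scale price optimization via network flow. *NIPS*, 2016.

[8] S. Ito and R. Fujimaki. Optimization beyond prediction: Prescriptive price optimization. *KDD*, 2017.

[9] S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.

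[10] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 2007.

[11] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 2008.

[12] R. Nelsen. *An Introduction to Copulas*. Springer, 2006.

[13] R. O'Donnell and Y. Wu. An optimal SDP algorithm for Max-Cut, and equally optimal Long Code tests. *STOC*, 2008.

[14] OpenAI. A direct proof of optimal Max-Cut hardness. Preprint, github.com/openai/math, 2026.

[15] R. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 1954.

[16] G. Pólya. Remarks on computing the probability integral in one and two dimensions. *First Berkeley Symposium*, 1949.

[17] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

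[18] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

# Appendix

We use three standard facts. First, write $\mu=\Phi(m-h)$, $\mu'=\Phi(-m-h)$ and $y=\tan(\theta/2)$, with $0<\theta<\pi$. Then
$$\frac{\partial G}{\partial\mu}=\Phi(-h/y-my),\quad \frac{\partial G}{\partial\mu'}=\Phi(-h/y+my),\quad \frac{\partial G}{\partial\theta}=\phi(h/y)\phi(my)e^{-(h^2+m^2)/2}. \tag{7}$$
The first two derivatives are conditional probabilities. The third follows because the derivative with respect to the correlation is the bivariate density [15].

Second, functions of two Gaussians with correlation $\rho$ have correlation at most $|\rho|$ [5]. Third, Pólya's inequality [16] states that
$$4\Phi(t)\Phi(-t)\ge e^{-2t^2/\pi}. \tag{8}$$
We write $\tau(h)=2\Phi(h)-1$. For $h\ge0$ we have $2h\phi(h)\le\tau(h)\le2h\phi(0)$.

### Proof of Proposition 5

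Write
$$\ell(\mathbf p)=\sum_i\ell_i(p_i)+\sum_{i\ne j}\beta_{ij}(p_i-P_{i1})(p_j-P_{j1}),$$
where each $\ell_i$ is quadratic. If $\ell_i$ is convex, discard the interior candidates of product $i$. This changes neither the optimum nor the weights. Now every $\ell_i$ has a concave piecewise linear interpolation $\bar\ell_i$ on its candidates.

For an arbitrary binary vector $\mathbf x$, set
$$p_i(\mathbf x)=P_{i1}+\sum_k(P_{i,k+1}-P_{ik})x_{ik},\qquad L_i(\mathbf x)=\ell_i(P_{i1})+\sum_k\big(\ell_i(P_{i,k+1})-\ell_i(P_{ik})\big)x_{ik}.$$
Define $-Q$ by substituting $L_i(\mathbf x)$ for $\ell_i(p_i)$, and $p_i(\mathbf x)$ for $p_i$ in the cross terms. Then $Q$ has the required weights. Every feasible $\mathbf p$ is represented by some $\mathbf x$ with $-Q(\mathbf x)=\ell(\mathbf p)$.

The slopes of $\bar\ell_i$ are non-increasing, so $L_i(\mathbf x)\le\bar\ell_i(p_i(\mathbf x))$. Round each $p_i(\mathbf x)$ independently to its neighboring candidates, preserving its mean. The expected profit is at least $-Q(\mathbf x)$. This also shows that $\min Q=-\max\ell$.

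Conversely, substitute $x_i=(p_i-P_{i1})/\Delta_i$ in $-Q$. Up to a constant, the result is a profit function (1) with $c_i=\beta_{ii}=0$ and the same weights. It is multilinear, so it has a maximizer at extreme prices. $\square$

### Proof of Proposition 6

The domain is compact and $D$ is continuous. Fix a maximizer $(\xi,\xi',\theta)$, and put $\mu=F(\xi)$ and $\mu'=1-F(\xi')$.

*Step 1: the maximizer is non-degenerate.* The point $\xi=\xi'=\frac12$, $\theta=2\nu/\pi$ has value
$$\frac{\nu\theta}{2\pi}-\frac{1-\cos\theta}4\ge\frac{\nu^2}{2\pi^2}>0.05\nu^2 .$$
Hence $\mu,\mu'>0$ at the maximizer. Since $\mu+\mu'\le1$, we have $G_0(\mu,\mu')=0$, so $\theta>0$. With $c=(1-\nu)/2$, we can write
$$\xi=c+\nu\mu,\qquad 1-\xi'=c+\nu\mu',\qquad \mu=\Phi(m-h),\qquad \mu'=\Phi(-m-h),\qquad h\ge0 .$$

For $a,b\in[0,1]$,
$$(c+\nu a)(c+\nu b)-\nu ab=c^2+c\nu(a+b-2ab)\ge0.$$
Therefore
$$\xi(1-\xi')\ge\nu\mu\mu',\qquad \sigma^2\ge\nu\mu(1-\mu),\qquad \sigma'^2\ge\nu\mu'(1-\mu'). \tag{9}$$
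If $\theta\ge\pi/2$, the correlation bound and (9) give $\nu G_\theta(\mu,\mu')\le\xi(1-\xi')+\sigma\sigma'|\cos\theta|=\delta$, so $D\le0$. Thus $0<\theta<\pi/2$.

Next we claim that $\sigma^2\ge\nu^2e^{-t^2/2}/(2\pi)$ for $t=m-h$.

- If $|t|\le1.8$, this follows from (8) and (9), because $(2/\pi-1/2)\cdot1.8^2<\ln(\pi/2)$.
- If $|t|>1.8$, the right side is below $0.032\nu^2$. Both $\xi$ and $1-\xi'$ are at least $\nu G_\theta(\mu,\mu')>0.05\nu^2$, and $\xi\le\xi'$. Hence $\sigma^2\ge0.0475\nu^2$.

The same argument applies to $\sigma'$ with $t=m+h$. Taking the geometric mean gives
$$\sigma\sigma'\ge\nu^2\phi(0)^2e^{-(h^2+m^2)/2}. \tag{10}$$

*Step 2: the maximizer has $m=0$.* Suppose otherwise. By the symmetry $(\xi,\xi')\mapsto(1-\xi',1-\xi)$, assume $m>0$. Increase $\xi$ and $\xi'$ at unit speed, adjusting $\theta$ so that $\delta$ stays fixed. By Step 1, this motion is locally feasible in both directions. Dots denote derivatives along it.

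Put $\zeta=\xi+\xi'-1=\nu(\mu-\mu')$, so that $0<\zeta\le2\nu\phi(0)m$. The derivative of $\xi(1-\xi')$ is $-\zeta$. The derivative of $\sigma\sigma'$ is
$$-\zeta\,\frac{\xi(1-\xi')+\xi'(1-\xi)}{2\sigma\sigma'}\le-\zeta,$$
by the arithmetic–geometric mean inequality. Since $\dot\delta=0$ and $\cos\theta>0$, we obtain $\sigma\sigma'\dot\theta\sin\theta\le\zeta(1-\cos\theta)$. Hence $\dot\theta\le2\nu\phi(0)my/(\sigma\sigma')$.

By (7),
$$\dot D=-\int_{-my}^{my}\phi(h/y+t)\,dt+\nu\,\phi(h/y)\phi(my)e^{-(h^2+m^2)/2}\,\dot\theta .$$
The integral equals $\phi(h/y)\int_{-my}^{my}e^{-t^2/2}\cosh(th/y)\,dt$, which strictly exceeds $2my\,\phi(h/y)\phi(my)/\phi(0)$. By (10), the second term is at most this last quantity. So $\dot D<0$, contradicting maximality.

*Step 3: the maximizer has $\delta=0$.* We now have $\xi=(1-s)/2$ and $\xi'=(1+s)/2$, where $s=\nu\tau(h)<\nu$. Also
$$4\delta=(1-s)^2-(1-s^2)\cos\theta .$$
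Suppose $\delta>0$, which is equivalent to $s<y^2$. Stationarity in $\theta$ gives $\sigma^2\sin\theta=\nu\phi(h/y)\phi(h)$. The right side is at most $\nu e^{-h^2}/(2\pi)$, because $y<1$. By (8) and (9), $\sin\theta\le2/\pi$, and therefore $y<0.36$.

Keep $\theta$ fixed and vary $s$. By (7),
$$\frac{\partial D}{\partial s}=\frac12\tau(h/y)-s\cos^2(\theta/2).$$
For $0<s<\min\{\nu,y^2\}$, we have $h\ge s/(2\phi(0))$. Hence $h/y\ge3.4s$, while $3.4s<0.45$. It follows that
$$\tau(h/y)\ge\tau(3.4s)\ge2\phi(0.45)\cdot3.4s>2s.$$
Thus $D$ is strictly increasing on $[0,\min\{\nu,y^2\})$, again contradicting maximality.

Consequently $\delta=0$, so $\theta=\theta(s)$, and $D$ is one of the values in (2). $\square$

### Proof of Proposition 7

Let $\cos\theta$ be the correlation of $g_u$ and $g_v$, so that $X_{uv}=\xi_u\xi_v+\sigma_u\sigma_v\cos\theta$. When $\nu=0$, the Gaussian terms below are absent.

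For the lower bound, assume $\xi_u\le\xi_v$. The event $(x_u,x_v)=(1,0)$ occurs only in the Gaussian branch. By Proposition 6,
$$\xi_u-\mathbb E[x_ux_v]=\nu G_\theta(F(\xi_u),1-F(\xi_v))\le\xi_u-X_{uv}+B(\nu).$$

For the upper bound, note that negating all variables preserves (5), the rounding rule, and the difference $\mathbb E[x_ux_v]-X_{uv}$. We may therefore assume $\xi_u+\xi_v\le1$. The common threshold contributes at most $(1-\nu)/2$ to $\mathbb E[x_ux_v]$, since $\min\{\xi_u,\xi_v\}\le\frac12$. The Gaussian branch contributes $\nu G_{\pi-\theta}(F(\xi_u),1-F(1-\xi_v))$. Apply Proposition 6 to $(\xi_u,1-\xi_v,\pi-\theta)$, for which $\delta=X_{uv}\ge0$. It bounds this contribution by $X_{uv}+B(\nu)$. $\square$

### Proof of Propositions 4 and 8

*Step 1: choice of parameters.* Fix $\nu\in(0,1]$. For $s\in(0,\nu)$, define $y=\sqrt s$, define $h_0$ by $\tau(h_0)=s/\nu$, and put $z=h_0/y$. The function maximized in (2) vanishes at both ends of its interval and is positive inside. By (7), its derivative is
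$$-\Phi(-z)+\frac{\nu\phi(z)\phi(h_0)}{y(1+s)}.$$
This vanishes exactly when
$$\Lambda(z):=\frac{z\Phi(-z)}{\phi(z)}=\frac{h_0\phi(h_0)}{\tau(h_0)(1+s)}. \tag{11}$$
Both $\Lambda(z)=\int_0^\infty e^{-t-t^2/(2z^2)}dt$ and $\tau(h)/(h\phi(h))=2\int_0^1e^{h^2(1-t^2)/2}dt$ are increasing. Also $h_0$ and $z$ increase with $s$, since $\tau$ is increasing and concave on $[0,\infty)$. So the maximizer is unique, and hence continuous in $\nu$.

From now on, $s,y,h_0,z$ refer to this maximizer. Set $\lambda=\Phi(-z)$ and
$$w_\nu=2\big[G_{\theta(s)}(\Phi(-zy),\Phi(-zy))+\lambda\tau(zy)\big]=\frac{2(B(\nu)+\lambda s)}{\nu}. \tag{12}$$
Differentiate the bracket in $y$, with $z$ fixed and $s=y^2$. By (7), all terms cancel except the one through $\theta$. The bracket vanishes at $y=0$, so
$$w_\nu=4\phi(z)\int_0^y\frac{\phi(zt)}{1+t^2}\,dt. \tag{13}$$

*Step 2: bounds on the parameters.* Equation (11) gives $\Lambda(z)\le1/(2(1+s))$. Also $y^2\le\tau(h_0)\le2\phi(0)zy$, so $y<0.8z$. We use the values
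$$\Lambda(0.5)>0.438,\qquad\Lambda(0.55)>0.4669,\qquad\Lambda(0.62)>0.5.$$
They give $z<0.62$. They also give $y<0.4$, by considering $z\le0.5$ and $z\ge0.5$ separately, and $y<0.27$ when $z\ge0.55$.

By (13),
$$4\phi(0)\phi(0.62)\,y(1-0.4y^2)\le w_\nu\le1.6\,\phi(z)y.$$
Moreover $\phi(z)y\le0.4\phi(0.5)$, because $z\phi(z)$ increases on $[0,0.5]$. Therefore
$$0.49y\le w_\nu<0.226<\lambda<\tfrac12,\qquad\text{and}\qquad w_\nu<0.15\ \text{ if }z\ge0.55. \tag{14}$$

*Step 3: for $w=w_\nu$, the minimum of $\Psi$ is $w/2$.* First consider the boundary. Since $G_\theta(\mu,\mu)\ge\max\{0,2\mu-1\}$,
$$\Psi(\mu,0)\ge\frac w2+(\lambda-w)(1-\mu),\qquad \Psi(\mu,1)\ge\frac w2+(1-w-\lambda)\mu .$$
Both are at least $w/2$ by (14). The other two sides are symmetric.

At an interior point, write $\mu=\Phi(y(a-b))$ and $\mu'=\Phi(y(-a-b))$. By symmetry, assume $a\ge0$. By (7), a critical point satisfies
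$$w\Phi(a-b)+(1-w)\Phi(-b-sa)=\lambda, \tag{15}$$
$$w\Phi(-a-b)+(1-w)\Phi(-b+sa)=\lambda. \tag{16}$$
If $a=0$, then $b=z$ and $\Psi=w/2$ by (12). It remains to show that every critical point with $a>0$ is a saddle.

We first prove $0<b<1$. If $b\le0$, adding (15) and (16) gives $\lambda\ge\frac12$, which is false. Equation (16) gives $\Phi(sa-b)>\lambda$, that is, $b-sa<z$. If $b\ge1$, then $b+sa>2-z$, and (15) yields
$$w>1-\frac{\Phi(z)}{\Phi(2-z)} .$$
The right side exceeds $0.23$ for $z\le0.55$, and exceeds $0.19$ for $z\le0.62$. This contradicts (14).

Define
$$k(t)=e^{-t^2/2}\cosh(bt),\qquad N(t)=\Phi(t-b)-\Phi(-t-b)=2\phi(b)\int_0^tk .$$
Subtracting (16) from (15) gives $wN(a)=(1-w)N(sa)$. Hence $N(sa)<w/(1-w)<0.293$. Since $N(t)$ decreases in $b>0$, we have $N(0.61)\ge\Phi(-0.39)-\Phi(-1.61)>0.294$. Thus $sa<0.61$.

Put $r=w/((1-w)s)$. By (14) and $y<0.4$,
$$r\ge\frac{0.49}{y(1-0.49y)}>1.5.$$
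Because $b<1$, we have $k\le1$. The ratio $(\ln k(t))/t^2$ decreases in $t>0$, since $(\tanh t)/t$ does. So $\ln k(t)\ge(t/a)^2\ln k(a)$ on $[0,a]$. Jensen's inequality now gives
$$\frac1r=\frac{sN(a)}{N(sa)}\ge\frac1a\int_0^ak\ge k(a)^{1/3}. \tag{17}$$

Differentiate the left sides of (15) and (16) with respect to $a-b$ and $-a-b$. Up to positive row and column factors, the Hessian of $\Psi$ is
$$\begin{pmatrix}2R_1+1-s&1+s\\1+s&2R_2+1-s\end{pmatrix},\qquad R_1=rs\frac{\phi(a-b)}{\phi(b+sa)},\quad R_2=rs\frac{\phi(a+b)}{\phi(b-sa)} .$$
Using (17), $b<1$ and $sa<0.61$, we obtain
$$\frac{R_1+R_2}{2s}=r\,e^{-(1-s^2)a^2/2}\cosh((1+s)ab)\le r\,k(a)\,e^{(sa)^2/2+sab}<\frac{e^{0.8}}{1.5^2}<1 .$$
The diagonal entries therefore have mean less than $1+s$, and the determinant is negative. The point is a saddle, as claimed.

*Step 4: identification with $E$.* The function $\nu\mapsto w_\nu$ is continuous, and it tends to zero as $\nu\to0$ by (13). Given $w\le w_1$, choose $\nu$ with $w_\nu=w$. Given $w>w_1$, choose $\nu=1$.

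The function $\Psi$ is non-decreasing in $w$, because
$$G_\theta(\mu,\mu)+G_\theta(\mu',\mu')-2G_\theta(\mu,\mu')$$
is the probability of a square. So in both cases Step 3 and (12) give
$$\min\Psi-\lambda s\ge\frac{w_\nu}2-\lambda s=\frac{1-\nu}2\,w+B(\nu)\ge E(w).$$
This proves Proposition 8.

Step 3 restricted to the diagonal gives $B(\nu')\ge\nu'w_\nu/2-\lambda s$ for every $\nu'\ge s$. The same inequality holds for $\nu'<s$, where its right side is negative. Substituting it in (3) and using $w\ge w_\nu$, we conclude that
$$E(w)=\frac{w_\nu}2-\lambda s.$$
This is less than $w/2$, and it equals $B(1)$ for $w\ge w_1$.

Finally, let $w\to0$. Then $y\to0$ by (14), and $z\to z_*$ by (11). Equation (13) gives $w\sim4\phi(0)\phi(z_*)y$. Hence
$$\frac{\lambda s}{w^2}\to\frac{\pi\Phi(-z_*)}{8\phi(z_*)^2}=\kappa,$$
which completes the proof of Proposition 4. $\square$

### Proof of Proposition 9

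We use the following result [4, Theorem 3.1]. Let $T$ be a symmetric Markov operator on a finite uniform space $\Omega$, whose non-trivial eigenvalues have largest absolute value $\cos\theta<1$. For every $\varepsilon'>0$ there are $\gamma>0$ and $d$ such that, for all $R$ and all $f,f':\Omega^R\to[0,1]$ whose degree-at-most-$d$ influences are all below $\gamma$,
$$\langle f,T^{\otimes R}f'\rangle\ge G_\theta(\mathbb Ef,\mathbb Ef')-\varepsilon'. \tag{18}$$
These influences are convex in the function. For a $[0,1]$-valued function, each is at most 1 and their sum is at most $d$.

*Construction.* Partition a finite set $\Omega$ into $\Omega_1$ and $\Omega_0$, with $\Omega_1$ of density $(1-s)/2$. Draw a pair uniformly from $\Omega_1\times\Omega_0$, $\Omega_0\times\Omega_1$ or $\Omega_0\times\Omega_0$, with probabilities $(1-s)/2$, $(1-s)/2$ and $s$. This defines a symmetric Markov operator $T$. Its only non-zero non-trivial eigenvalue is $-(1-s)/(1+s)=-\cos\theta(s)$. Write $[f,f']=\langle f,T^{\otimes R}f'\rangle$.

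Take $\varepsilon'=\varepsilon/2$ in (18), and take a unique game with $\eta<\min\{\varepsilon/2,\ \varepsilon\gamma^2/(16d)\}$. For each right vertex $v$ and each $\omega\in\Omega^R$, create binary variables $x_v(\omega)$ and $x'_v(\omega)$. For each left vertex $u$, average over its incident edges to define
$$f_u(\omega)=\mathbb E_{v\mid u}\,x_v(\omega\circ\pi_{uv}),\qquad f'_u(\omega)=\mathbb E_{v\mid u}\,x'_v(\omega\circ\pi_{uv}).$$
The objective is
$$Q=\mathbb E_u\Big[\frac w2\big([f_u,f_u]+[f'_u,f'_u]\big)+(1-w)[f_u,f'_u]+\lambda(1-\mathbb Ef_u-\mathbb Ef'_u)\Big]. \tag{19}$$

Express $Q$ in the variables $x$ and $1-x'$. Couplings between the two groups become negative and have total weight $1-w$. Couplings within a group stay positive and have total weight at most $w$, since squares become linear terms. Add one non-negative coupling between two new variables to bring $W_+$ to exactly $w$. This does not change the minimum.

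*Completeness.* Suppose a labeling satisfies a $1-\eta$ fraction of the edges. Set $x_v(\omega)=x'_v(\omega)=1$ exactly when the coordinate of $\omega$ given by the label of $v$ lies in $\Omega_1$. The last term of (19) equals $\lambda s$. Each quadratic term involves two edges at $u$. It vanishes if both are satisfied, because $\Omega_1\times\Omega_1$ has probability zero. Thus $Q\le\lambda s+2\eta\le\lambda s+\varepsilon$.

*Soundness.* Suppose the game has value at most $\eta$, and fix any assignment. Call $u$ *influential* if $f_u$ or $f'_u$ has a coordinate $j$ of influence at least $\gamma$, and label such a $u$ by $j$.

For each $v$, list the coordinates of influence at least $\gamma/2$ in $x_v$ or $x'_v$. There are at most $4d/\gamma$ of them. Label $v$ by a random entry of its list, or arbitrarily if the list is empty. By convexity, at least a $\gamma/2$ fraction of the edges at an influential $u$ have $\pi_{uv}^{-1}(j)$ in the list of $v$. If influential vertices had probability at least $\varepsilon/2$, this labeling would have expected value at least $\varepsilon\gamma^2/(16d)>\eta$. So they have probability below $\varepsilon/2$.

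At a vertex that is not influential, (18) shows that the expression averaged in (19) is at least $\min\Psi-\varepsilon/2$. At every vertex it is at least $-\lambda$, and $-\lambda\ge\min\Psi-1$ because $\min\Psi\le\Psi(0,1)=w/2$. Averaging gives $Q\ge\min\Psi-\varepsilon$. $\square$
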